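\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\vn}{\mathbf n}
\newcommand{\one}{\mathbf 1}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Proof}{\noindent{\bf Proof.~~}}
\newcommand{\eproof}{\hfill$\blacksquare$\medskip}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{definition}{Definition}[section]

\title{A Short Proof of Neural Collapse under Imbalanced Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural collapse is a rigid pattern formed by the last features and the classifier of a trained network. Liu described this pattern for imbalanced data, at the global minimizers of the $L$-extended unconstrained feature model with a bias. We give a short, self-contained proof of that theorem for all depths, widths and class sizes.

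The main points are these: (1) One $K\times K$ matrix, the residual times the transposed output, controls all layers through a one-line recursion. Here $K$ is the number of classes. (2) The symmetry of this matrix aligns it with the labels and splits the objective into $K$ scalar terms. (3) No hidden layer is decomposed, and no trace inequality or variational formula for a matrix norm is needed. (4) The proof corrects one factor in the original statement and settles the two kinds of ties at which that statement needs qualification. Three exact examples illustrate these changes.
\end{abstract}

\section{Introduction}
Deep classifiers are hard to analyze, yet their last layers often end up in a very simple state. Papyan, Han and Donoho \cite{papyan} named this state Neural Collapse (NC) and identified four properties:
\begin{itemize}
\item {\bf Variability collapse:} all samples of a class receive the same feature.
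\item {\bf Simplex geometry:} the centered class-means are the vertices of a regular simplex.
\item {\bf Self-duality:} each classifier vector points along its centered class-mean.
\item {\bf Nearest-mean decisions:} a sample is assigned to the class with the closest mean.
\end{itemize}

The simplex reflects a symmetry among the classes, which is lost when their sizes differ. For the mean squared error (MSE) loss, $L$ linear layers and a bias, Liu \cite[Theorem 4.3]{liu} found what replaces it. In the singular bases of a centered and weighted label matrix, the classifier and the class-means form two aligned orthogonal systems. Directions whose singular values lie below a threshold vanish.

The proofs we know for this result and its relatives follow two routes. One constructs compatible singular value decompositions (SVDs) of all the layers \cite{dang,liu,chen}. The other replaces the penalties by a Schatten quasi-norm of the product of the layers \cite{kamber}. Both must then match the singular vectors of the network with those of the labels.

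Here we work in the output space. Let $Z$ be the product of the layers and the features, $R$ the residual, and $T$ the centered label matrix. For an explicit constant $\beta$, the first-order conditions show that $X=RZ^\top/\beta$ is symmetric positive semidefinite and that
\begin{equation}\label{eq:idea}
T=(I+X^L)R,\qquad \beta X=RR^\top X^L .
\end{equation}
The theorem follows in three moves: (1) The first equation gives variability collapse. (2) Transposing the second shows that $X$ commutes with $TT^\top$, which gives the singular vectors. (3) A problem in one variable gives the eigenvalues of $X$. Apart from calculus, the only tool is that commuting symmetric matrices have a common orthonormal eigenbasis.

Section \ref{sec:related} discusses earlier work and Section \ref{sec:setup} fixes the model. The theorems are stated in Section \ref{sec:theory} and illustrated in Section \ref{sec:num}. Section \ref{sec:conc} concludes, and the appendices contain all proofs.

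\section{Related Works}\label{sec:related}
After the experiments of \cite{papyan}, Mixon et al.\ \cite{mixon} introduced the Unconstrained Feature Model (UFM), in which the features are optimized directly. For balanced data its minimizers were studied by Zhu et al.\ \cite{zhu} under the cross-entropy loss, and by Tirer and Bruna \cite{tirer} and Zhou et al.\ \cite{zhou} under the MSE loss.

For imbalanced data, Fang et al.\ \cite{fang} discovered minority collapse; see also \cite{thramp,hong}. Dang et al.\ \cite{dang} solved the deep linear MSE model for balanced data with a bias and for imbalanced data without one. The scalar function in our Lemma \ref{lem:scalar} and its threshold are theirs, and they noted both kinds of ties in their settings. Liu \cite{liu} treated imbalance and bias together. That proof eliminates the bias, applies Jensen's inequality, and links the SVDs of the layers through the balancedness relations $\lambda_{W_{j+1}}W_{j+1}^\top W_{j+1}=\lambda_{W_j}W_jW_j^\top$. It then aligns the outer singular vectors by an inequality stated without proof, and quotes the scalar lemma from \cite{dang}. For one layer, Massion et al.\ \cite{massion} find the bias by multiplying a first-order condition by the all-ones vector, as we do.

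Once the bias is removed, the model is a regularized deep matrix factorization. Chen, Jiang and Wang \cite{chen} start from balancedness and parametrize all its critical points by orthogonal matrices and a permutation. They also identify the global minimizers, so our main theorem can be deduced from their longer analysis. The shortest earlier route we know is that of Kamber and Parhi \cite{kamber}. They assume that no layer is a bottleneck, invoke the variational formula for Schatten quasi-norms \cite{dai}, and align the singular vectors of the product with those of the target. To reach Liu's theorem this way, one must also remove the bias, allow narrow layers, and pass from the product back to its factors.

Our contribution is the proof, and two of its ingredients have precedents. Deducing commutation from symmetry at a critical point goes back to Baldi and Hornik \cite{baldi} for unregularized networks; see \cite{chitour} for the deep case. The fact that the Gram matrix of the product is a power of that of the last layer is a familiar consequence of balancedness \cite{arora}. We obtain both facts, together with the value of the penalty, directly from $RZ^\top$.

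\section{Problem Setup}\label{sec:setup}
There are $K$ classes, of sizes $n_1,\dots,n_K\ge1$. Put $N=\sum_kn_k$, $\vn=[n_1\ \cdots\ n_K]^\top$ and $D=\diag(\sqrt{n_1},\dots,\sqrt{n_K})$. Sample $i$ of class $k$ has feature $h_{k,i}\in\R^{d_0}$ and one-hot label $e_k\in\R^K$. These vectors are the columns of $H\in\R^{d_0\times N}$ and $Y\in\R^{K\times N}$. The class-means are the columns of $\bar H\in\R^{d_0\times K}$.

\begin{definition}[$L$-extended unconstrained feature model]
Fix $L\ge1$, widths $d_0,\dots,d_{L-1}\ge1$ and $d_L=K$, and positive constants $\lambda_{W_1},\dots,\lambda_{W_L},\lambda_H$. The model minimizes
\begin{equation}\label{eq:model}
f=\frac1{2N}\|W_L\cdots W_1H+b\one_N^\top-Y\|_F^2+\frac12\sum_{j=1}^L\lambda_{W_j}\|W_j\|_F^2+\frac{\lambda_H}2\|H\|_F^2
\end{equation}
over $W_j\in\R^{d_j\times d_{j-1}}$, $H\in\R^{d_0\times N}$ and $b\in\R^K$.
\end{definition}

Let $r=\min(K,d_{L-1},\dots,d_0)$ and
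\[
T=Y-\tfrac1N\vn\one_N^\top,\qquad \hat Y=\bigl(I_K-\tfrac1N\vn\one_K^\top\bigr)D .
\]
We also allow the \emph{bias-free case}, where $b$ is fixed at $0$ and we set $T=Y$, $\hat Y=D$. In both cases the $n_k$ columns of $T$ in class $k$ are equal, and column $k$ of $\hat Y$ is $\sqrt{n_k}$ times their common value. Hence $TT^\top=\hat Y\hat Y^\top$.

An SVD of $\hat Y$ means $\hat Y=\hat U\kappa\hat V^\top$ with $\hat U,\hat V$ orthogonal, $\kappa=\diag(\kappa_1,\dots,\kappa_K)$ and $\kappa_1\ge\dots\ge\kappa_K\ge0$. Given one, the transformed classifier and class-means are
\[
W=\hat U^\top W_L\cdots W_1=[w_1\ \cdots\ w_K]^\top,\qquad G=\bar HD\hat V=[g_1\ \cdots\ g_K].
\]

\section{Theoretical Analysis}\label{sec:theory}
We begin with one layer, where the answer is explicit, and then state the main theorem. Both statements cover the bias case and the bias-free case.

\subsection{Unconstrained Feature Model}
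\begin{theo}[{cf.\ \cite[Theorems 4.1 and 4.2]{liu}}]\label{thm:one}
Let $L=1$, $d_0\ge K$, $\lambda_W=\lambda_{W_1}$ and $S=(\kappa-N\sqrt{\lambda_W\lambda_H}\,I)_+$. At every global minimizer of \eqref{eq:model} the features are constant on each class, and for every SVD of $\hat Y$,
\[
WG=S,\qquad WW^\top=\sqrt{\lambda_H/\lambda_W}\,S,\qquad G^\top G=\sqrt{\lambda_W/\lambda_H}\,S .
\]
\end{theo}
\Proof This is a special case of Theorem \ref{thm:main}; see Subsection \ref{pf:one}. \eproof

\subsection{\texorpdfstring{$L$}{L}-Extended Unconstrained Feature Model}
With empty products and $0^0$ equal to $1$, set
\[
c=\frac{\lambda_{W_1}^{L-1}}{\lambda_{W_L}\cdots\lambda_{W_2}},\qquad
\beta=N\sqrt[L]{N\lambda_{W_L}\cdots\lambda_{W_1}\lambda_H},\qquad
\tau=\frac{L^2\beta}{(L-1)^{(L-1)/L}} .
\]
When $\kappa_k^2\ge\tau$, let $x_k^*$ be the largest solution $t$ of
\begin{equation}\label{eq:root}
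\frac{t^{L-1}}{(1+t^L)^2}=\frac{\beta}{\kappa_k^2}.
\end{equation}
It exists and is nonnegative by Lemma \ref{lem:scalar}. The right side of \eqref{eq:root} is the number $\alpha$ of \cite[Theorem 4.3]{liu}, and $\kappa_k^2\ge\tau$ is the threshold condition there. Call $x\in\R^K$ \emph{admissible} if $x_k=0$ for $k>r$ and, for $k\le r$,
\begin{equation}\label{eq:adm}
x_k\in\begin{cases}\{x_k^*\},&\kappa_k^2>\tau,\\ \{0,x_k^*\},&\kappa_k^2=\tau,\\ \{0\},&\kappa_k^2<\tau.\end{cases}
\end{equation}
For such an $x$, define
\[
\sigma_k^2=\sqrt[L]{N\lambda_H/c}\;x_k,\qquad
\Upsilon_1=\diag(\sigma_1^2,\dots,\sigma_K^2),\qquad
\Upsilon_2=\Upsilon_1^L(c\Upsilon_1^L+N\lambda_HI)^{-2}.
\]

\begin{theo}[{\cite[Theorem 4.3]{liu}, corrected}]\label{thm:main}
For every global minimizer of \eqref{eq:model} there are an admissible $x$ and an SVD of $\hat Y$ with the following properties.
\begin{itemize}
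\item[(i)] $h_{k,1}=\dots=h_{k,n_k}$ for all $k$. In the bias case, $b=\vn/N$.
\item[(ii)] The Gram matrices and the output are
\begin{align*}
\hat U^\top W_LW_L^\top\hat U&=\frac{\lambda_{W_1}}{\lambda_{W_L}}\Upsilon_1,& WW^\top&=c\Upsilon_1^L,\\
G^\top G&=c\Upsilon_2\kappa^2,& WG&=c\Upsilon_1^L(c\Upsilon_1^L+N\lambda_HI)^{-1}\kappa .
\end{align*}
\item[(iii)] If $x_k>0$, then $w_k,g_k\ne0$ and $w_k/\|w_k\|=g_k/\|g_k\|$. If $x_k=0$, then $w_k=g_k=0$.
\end{itemize}
Moreover, $x$ is unique and (ii) and (iii) hold for every SVD of $\hat Y$, unless one of the following ties occurs:
\begin{itemize}
\item[(T1)] $L\ge2$ and $\kappa_k^2=\tau$ for some $k\le r$;
\item[(T2)] $r<K$ and $\kappa_r^2=\kappa_{r+1}^2>\tau$.
\end{itemize}
Conversely, for every admissible $x$ and every SVD, some global minimizer satisfies (i)--(iii).
\end{theo}
\Proof The full argument is in Subsection \ref{pf:main}. \eproof

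We read the index $M$ in \cite{liu} as $L$, and use the first of the two definitions of $r$ given there. Three further changes to the printed statement are necessary.
\begin{itemize}
\item The last formula of (ii) is printed as $WG=c\Upsilon_2\kappa$, with the denominator squared. The other formulas and (iii) already force our version, since $w_k^\top g_k=\|w_k\|\,\|g_k\|$.
\item At $\kappa_k^2=\tau$ the printed statement allows only $x_k=x_k^*$. By the converse, $x_k=0$ occurs too. For $L=1$ the two values coincide and $w_k=g_k=0$.
\item Under (T2) the SVD must depend on the minimizer. Indeed, exchanging the singular vectors with indices $r$ and $r+1$ gives another SVD, and by the converse a minimizer with a different $W_LW_L^\top$.
\end{itemize}

The table shows which steps of the earlier routes the proof removes.
\begin{center}\small
\begin{tabular}{p{0.21\textwidth}p{0.39\textwidth}p{0.29\textwidth}}
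\hline
Task & Earlier routes & This proof\\ \hline
Bias and collapse & a preliminary reduction and Jensen's inequality & the first equation of \eqref{eq:idea}\\[2pt]
Value of the penalty & linked SVDs of all layers, or the Schatten variational formula & each penalty is $\beta\tr X/(2N)$\\[2pt]
Singular vectors & a trace inequality with its equality case, or a description of all critical points & transposing the second equation of \eqref{eq:idea}\\[2pt]
Gram matrices & balancedness, propagated through the layers & the recursion that gives \eqref{eq:idea}\\ \hline
\end{tabular}
\end{center}

\subsection{The Estimation of Singular Values}
To apply Theorem \ref{thm:main} one needs the $\kappa_k$. Without a bias they are the numbers $\sqrt{n_k}$. With a bias they were located in \cite[Theorem 4.4]{liu}. The classical secular equation for rank-one updates \cite{golub} gives this quickly. The main proof does not use it.

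\begin{theo}\label{thm:sv}
In the bias case, let the distinct class sizes be $N_1>\dots>N_m$, with multiplicities $\ell_1,\dots,\ell_m$. The numbers $\kappa_k^2$ consist of $0$, of each $N_i$ repeated $\ell_i-1$ times, and of the unique root of $\sum_kn_k/(n_k-t)=0$ in each interval $(N_{i+1},N_i)$. For $m=2$ this root is $KN_1N_2/N$.
\end{theo}
\Proof See Subsection \ref{pf:sv}. \eproof

\section{Numerical Results}\label{sec:num}
We compute three small instances of the bias case exactly, one for each change listed above. All regularization constants equal $1/N$, so that $\beta=c=1$.
\begin{itemize}
\item {\bf The output formula:} let $\vn=(6,3)^\top$ and $L=1$. Then $\kappa=\diag(2,0)$ and $\sigma_1^2=1$, so $(WG)_{11}=1$. This agrees with the one-layer result \cite[Theorem 4.2]{liu}, whereas $(c\Upsilon_2\kappa)_{11}=1/2$.
\item {\bf A tie at the threshold:} keep these data and let $L=2$. Then $\kappa_1^2=\tau=4$, and the function minimized by $x_1$ in Lemma \ref{lem:scalar} is
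\[
\frac4{1+t^2}+2t=4+\frac{2t(t-1)^2}{1+t^2}.
\]
Both $x_1=0$ and $x_1=1$ give the optimal value $f=2/9$.
\item {\bf A tie at the bottleneck:} let $\vn=(4,4,4,1)^\top$, $L=1$ and $d_0=1$. Then $\kappa^2=\diag(4,4,16/13,0)$. The optimal $W_1$ are all the unit vectors $u\in\R^4$ with $u_1+u_2+u_3=u_4=0$. No single $\hat U$ diagonalizes all the matrices $uu^\top$.
\end{itemize}

\section{Conclusion}\label{sec:conc}
We have derived the geometry of the global minimizers of the $L$-extended model from the single matrix $X=RZ^\top/\beta$: (1) its powers give the Gram matrices, (2) its trace gives the penalties, and (3) its symmetry gives the singular vectors. The same argument covers one layer or many, with or without a bias, and any widths.

The method has two limits. (1) It relies on linear layers, the MSE loss and an unpenalized bias. (2) It does not decide which other critical points are local minimizers; for that question see \cite{chen}.

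\appendix
\section{Auxiliary Lemma}
For $L\ge2$ the following fact is due to Dang et al.\ \cite{dang}. We give a short proof that includes $L=1$.

\begin{lem}\label{lem:scalar}
If $\kappa_k^2\ge\tau$, then \eqref{eq:root} has a largest solution $x_k^*$, and $x_k^*\ge0$. For every $k$, the set of minimizers of
\[
\varphi_k(t)=\frac{\kappa_k^2}{1+t^L}+L\beta t,\qquad t\ge0,
\]
is the set on the right of \eqref{eq:adm}.
\end{lem}
\Proof
A minimizer exists because $\varphi_k(t)\to\infty$. Put $q(t)=t^{L-1}/(1+t^L)$ and $a=(L-1)^{1/L}$. For $t>0$, the derivative $q'(t)$ has the sign of $L-1-t^L$. So $q$ attains its maximum $L\beta/\tau$ only at $a$, and decreases strictly on $[a,\infty)$. Now
\[
\varphi_k(t)-\varphi_k(0)=t\,\bigl(L\beta-\kappa_k^2q(t)\bigr).
\]
Hence the set of minimizers is $\{0\}$ if $\kappa_k^2<\tau$, is $\{0,a\}$ if $\kappa_k^2=\tau$, and excludes $0$ if $\kappa_k^2>\tau$.

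Let $t$ be a positive minimizer. The condition $\varphi_k'(t)=0$ is \eqref{eq:root}. Together with $\varphi_k(t)\le\varphi_k(0)$ it gives $L\beta\le\kappa_k^2q(t)=\beta(1+t^L)$, so $t\ge a$. The left side of \eqref{eq:root} is $q(t)/(1+t^L)$, which decreases strictly on $[a,\infty)$. Thus $t$ is the largest solution. The only case with $\kappa_k^2\ge\tau$ and no positive minimizer is $L=1$, $\kappa_k^2=\tau$. There \eqref{eq:root} reads $(1+t)^2=1$, so $x_k^*=0=a$.
\eproof

\section{Technical Details in Proof}
\subsection{Proof of Theorem \ref{thm:one}}\label{pf:one}
\Proof
We apply Theorem \ref{thm:main}, which is proved independently below. Since $L=1$ and $r=K$, neither tie occurs. We have $c=1$, $\tau=\beta=N^2\lambda_W\lambda_H$ and $x_k=(\kappa_k/\sqrt\beta-1)_+$. Hence $\Upsilon_1=\sqrt{\lambda_H/\lambda_W}\,S$, and $\kappa_k/(\sigma_k^2+N\lambda_H)=\sqrt{\lambda_W/\lambda_H}$ whenever $x_k>0$. Substituting these into (ii) gives the three formulas.
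\eproof

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}
\Proof
Write $W_0=H$, $\mu_0=N\lambda_H$ and $\mu_j=N\lambda_{W_j}$ for $j\ge1$, so that $\beta^L=\mu_0\mu_1\cdots\mu_L$. Put
\[
P_j=W_L\cdots W_j,\quad P_{L+1}=I_K,\quad Z=P_0,\quad R=Y-b\one_N^\top-Z,\quad X=RZ^\top/\beta .
\]
Then $2Nf=\|R\|_F^2+\sum_{j=0}^L\mu_j\|W_j\|_F^2$. The sublevel sets of $f$ are compact, so global minimizers exist. Fix any one of them.

\medskip\noindent{\bf Step 1: the recursion.}
The gradient in $W_j$ vanishes, that is,
\begin{equation}\label{eq:crit}
\mu_jW_j=P_{j+1}^\top R\,(W_{j-1}\cdots W_0)^\top,\qquad 0\le j\le L .
\end{equation}
Multiply \eqref{eq:crit} by $P_{j+1}$ on the left and by $P_j^\top$ on the right. Separately, take its inner product with $W_j$. Since $P_jW_{j-1}\cdots W_0=Z$, the results are
\begin{equation}\label{eq:rec}
\mu_jP_jP_j^\top=P_{j+1}P_{j+1}^\top\,\beta X,\qquad \mu_j\|W_j\|_F^2=\langle R,Z\rangle=\beta\tr X .
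\end{equation}
Running the first identity from $j=L$ down to $j=1$ gives
\begin{equation}\label{eq:gram}
\mu_LW_LW_L^\top=\beta X,\qquad P_1P_1^\top=\mu_0X^L .
\end{equation}
So $X$ is symmetric positive semidefinite. Its rank equals that of $P_1$, which is at most $r$.

For $j=0$, \eqref{eq:crit} says $\mu_0H=P_1^\top R$, whence $Z=P_1H=X^LR$. In the bias case the gradient in $b$ gives $R\one_N=0$. Then $Z\one_N=0$ too, so $Nb=Y\one_N=\vn$. In both cases, therefore,
\begin{equation}\label{eq:H}
T=R+Z=(I+X^L)R,\qquad \mu_0H=P_1^\top(I+X^L)^{-1}T .
\end{equation}
The columns of $T$ are constant on each class, so those of $H$ are too. This proves (i).

\medskip\noindent{\bf Step 2: diagonalization.}
The matrix $\beta X=RZ^\top=RR^\top X^L$ is symmetric, so $X^L$ commutes with $RR^\top$. It therefore commutes with
\[
\hat Y\hat Y^\top=TT^\top=(I+X^L)RR^\top(I+X^L).
\]
Since $X$ is positive semidefinite, it has the same eigenvectors as $X^L$. Hence there is an orthogonal $\hat U$ with
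\[
\hat U^\top\hat Y\hat Y^\top\hat U=\kappa^2,\qquad \hat U^\top X\hat U=\diag(x),\qquad x\ge0 .
\]
Within each group of equal $\kappa_k$, order the columns so that $x_k$ is nonincreasing. The columns of $\hat Y^\top\hat U$ are orthogonal with norms $\kappa_k$, so $\hat U$ extends to an SVD $\hat Y=\hat U\kappa\hat V^\top$. By \eqref{eq:rec} and \eqref{eq:H},
\[
\|R\|_F^2+\mu_0\|H\|_F^2=\langle R,R+Z\rangle=\tr\bigl((I+X^L)^{-1}TT^\top\bigr).
\]
Each of the other $L$ penalties equals $\beta\tr X$. Thus
\[
2Nf=\sum_{k=1}^K\Bigl(\frac{\kappa_k^2}{1+x_k^L}+L\beta x_k\Bigr)=\sum_{k=1}^K\varphi_k(x_k)=:\Phi(x).
\]

\medskip\noindent{\bf Step 3: the eigenvalues.}
Let $\Omega$ be the set of $y\in[0,\infty)^K$ with at most $r$ nonzero entries. It contains $x$. For each $y\in\Omega$ we build a network of parallel scalar chains with $2Nf=\Phi(y)$. Let $\Delta=\diag(y)$ and $E_L=\hat U$. For $0\le j<L$ choose $E_j\in\R^{d_j\times K}$ with orthonormal columns on the support of $y$ and zero columns elsewhere, which is possible as $d_j\ge r$. Keep $b$ and, for $1\le j\le L$, set
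\begin{equation}\label{eq:comp}
W_j'=\sqrt{\beta/\mu_j}\;E_j\Delta^{1/2}E_{j-1}^\top,\qquad
H'=\mu_0^{-1/2}E_0\Delta^{L/2}(I+\Delta^L)^{-1}\hat U^\top T .
\end{equation}
Then $W_L'\cdots W_1'=\sqrt{\mu_0}\,\hat U\Delta^{L/2}E_0^\top$, and the residual is $\hat U(I+\Delta^L)^{-1}\hat U^\top T$. Row $k$ of $\hat U^\top T$ has norm $\kappa_k$, so this network has
\[
2Nf=\sum_k\frac{\kappa_k^2}{(1+y_k^L)^2}+\sum_k\frac{\kappa_k^2y_k^L}{(1+y_k^L)^2}+L\beta\sum_ky_k=\Phi(y).
\]
Consequently $x$ minimizes $\Phi$ on $\Omega$.

Suppose $i<k$ and $x_i<x_k$. Our ordering forces $\kappa_i>\kappa_k$, and exchanging $x_i$ with $x_k$ lowers $\Phi$ by
\[
(\kappa_i^2-\kappa_k^2)\Bigl(\frac1{1+x_i^L}-\frac1{1+x_k^L}\Bigr)>0,
\]
a contradiction. So $x$ is nonincreasing, and $x_k=0$ for $k>r$. The first $r$ coordinates can then be varied freely within $\Omega$, so each of them minimizes its own $\varphi_k$. By Lemma \ref{lem:scalar}, $x$ is admissible.

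\medskip\noindent{\bf Step 4: the geometry.}
Since $\mu_0/c=(\beta/\mu_1)^L$, we have $\Upsilon_1=(\beta/\mu_1)\diag(x)$ and $c\Upsilon_1^L=\mu_0\diag(x)^L$. Conjugating \eqref{eq:gram} by $\hat U$ gives the first two formulas of (ii). Next, \eqref{eq:H} gives $\mu_0\bar HD=P_1^\top(I+X^L)^{-1}\hat Y$, that is,
\[
G=W^\top(c\Upsilon_1^L+\mu_0I)^{-1}\kappa .
\]
With $WW^\top=c\Upsilon_1^L$, this yields the other two formulas. It also shows that
\[
g_k=\frac{\kappa_k}{\mu_0(1+x_k^L)}\,w_k,\qquad\text{where }\ \|w_k\|^2=\mu_0x_k^L .
\]
As $x_k>0$ implies $\kappa_k^2\ge\tau>0$, (iii) follows.

\medskip\noindent{\bf The two supplementary claims.}
Step 4 applies to any SVD with $\hat U^\top X\hat U=\diag(x)$. If neither tie occurs, \eqref{eq:adm} leaves one admissible $x$, and it has $x_i=x_k$ whenever $\kappa_i=\kappa_k$. Then $X$ is scalar on each eigenspace of $\hat Y\hat Y^\top$, so every SVD qualifies.

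For the converse, all admissible vectors have the same value of $\Phi$ by Lemma \ref{lem:scalar}, and we have shown that this value is $2N\min f$. So for any SVD and any admissible $y$, the network \eqref{eq:comp} is a global minimizer. By \eqref{eq:gram} its matrix $X$ is $\hat U\Delta\hat U^\top$, and Steps 1 and 4 give (i)--(iii).
\eproof

\subsection{Proof of Theorem \ref{thm:sv}}\label{pf:sv}
\Proof
The $\kappa_k^2$ are the eigenvalues of $C=\hat Y\hat Y^\top=D^2-\vn\vn^\top/N$. We have $C\one_K=0$. The vectors with zero sum supported on the classes of size $N_i$ satisfy $Cu=N_iu$, and they form a space of dimension $\ell_i-1$.

On $(N_{i+1},N_i)$ the function $\sum_kn_k/(n_k-t)$ increases strictly from $-\infty$ to $+\infty$. At its root $t$, put $u_k=n_k/(n_k-t)$. Then $D^2u=\vn+tu$. Summing the entries gives $\vn^\top u=N$, so $Cu=tu$. This accounts for all $1+(K-m)+(m-1)=K$ eigenvalues. For $m=2$ the equation is $\ell_1N_1(N_2-t)+\ell_2N_2(N_1-t)=0$, whose root is $KN_1N_2/N$.
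\eproof

\end{document}
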